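# Segmented Regression with More Regimes than Observations: Recovery Threshold and Minimax Rates for Hyperplane Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many boundaries of a segmented regression can be recovered from $T$ independent observations. An unknown number $L$ of hyperplanes divides a ball of fixed dimension $d\ge2$ into up to $K\asymp L^d$ regimes. We assume a bounded and piecewise Lipschitz moment function, bounded conditional second moments, a non-vanishing integrated jump along each hyperplane, and hyperplanes no more crowded than random ones. Then all boundaries and their number can be recovered if and only if $L\lesssim(T^2/\log T)^{1/(d+1)}$, so the regimes may far outnumber the observations. The minimax error for one boundary is of order $T^{-1}\max(1,K/T)$, and an extra factor $\log L$ is necessary and sufficient for all boundaries at once. Given the constants in the assumptions, these rates are attained in $O(T^3)$ operations, with heteroskedasticity and endogeneity allowed. If $K=o(T)$, then under exogeneity and further regularity conditions a local least squares step reproduces an oracle that knows all other parameters.

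## 1. Introduction

A segmented regression divides the covariate space into regimes and uses a separate linear model in each. Unlike most flexible regression methods, it describes by a few parameters where the relationship changes. These boundaries are often the main object of a study.

For a scalar splitting variable, the theory goes back to Chan [2] and Hansen [5], and Li and Ling [9] treated several thresholds. One multivariate boundary was studied in [6, 8, 16], and parallel boundaries in [10]. Yan and Chen [15] took the step to two intersecting hyperplanes. They proved that least squares locates both at rate $T^{-1}$, derived its compound Poisson limit, and computed it by mixed integer programming. For many rectangular regimes, Diakonikolas, Li and Voloshinov [3] gave a fast algorithm whose prediction error is small when there are fewer regimes than observations.

The theory for intersecting hyperplanes does not say how many of them the data can support. Yan and Chen close with two problems: multivariate boundaries under endogeneity, and models with $L>2$ hyperplanes. They note that $L$ hyperplanes create up to $\sum_{i\le d}\binom Li$ regimes and that computation becomes demanding, and they suggest leaving large $L$ to nonparametric methods. Univariate change-point theory seems to agree. There, with jumps of fixed size, a segment needs of order $\log T$ observations [13, 14]. The same requirement here would give $L^d\lesssim T/\log T$.

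We show that the true limit is much larger. Take independent data, fixed $d\ge2$, the regularity and jump conditions of Section 2, and hyperplanes no more crowded than random ones. With $K=L^d$ and a fixed noise level, the results are as follows, up to constant factors.

| Number of regimes | What is possible |
|---|---|
| $K\lesssim T$ | $L$ is recovered; a boundary has minimax error $1/T$ |
| $T\lesssim K\lesssim (T^2/\log T)^{d/(d+1)}$ | $L$ is recovered; a boundary has minimax error $K/T^2$ |
| $K\gtrsim (T^2/\log T)^{d/(d+1)}$ | $L$ cannot be determined |

In the plane, for example, a partition into nearly $T^{4/3}$ regimes can be recovered. Almost all of these regimes contain no observation, and the regression function cannot be estimated consistently. Recovery is possible because one hyperplane borders about $L^{d-1}$ regimes and evidence can be pooled along it. Two observations at distance about $1/L$ carry some information on whether a boundary separates them. About $T^2/L^{d+1}$ such pairs straddle a given hyperplane, and the threshold is reached when this number falls to $\log L$.

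The estimator runs in $O(T^3)$ operations whatever the value of $L$, and it needs no instruments under endogeneity. For independent data it thus addresses both problems of [15]. When $K=o(T)$ and the regressors are exogenous, we also prove an oracle property for a least squares refinement.

The method borrows several ideas. Integrating squared local contrasts along a candidate boundary is the principle of the estimator of Yu and Phillips [17] for one scalar threshold. Scanning over hyperplanes is the Hough transform [4]. Removing the diagonal terms from an estimated square is classical for quadratic functionals [1]. Learning from pairs in a sparse sample appears in distribution testing [11] and in estimating explained variance [7]. To our knowledge, the threshold, the rate $K/T^2$, and recovery of boundaries with $K\gg T$ are new.

Section 2 sets up the model. Section 3 gives the estimator and its rates, and Section 4 the lower bounds. Section 5 treats computation, Section 6 the oracle property, and Section 7 the limitations. The proofs are in the appendices.

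## 2. Model setup

Let $|\cdot|$ be the Euclidean norm and $D$ the closed unit ball of $\mathbb R^d$, with $d\ge2$ fixed. "Area" means $(d-1)$-dimensional measure. For $\gamma=(u,\tau)$ in $\Gamma=S^{d-1}\times[-1/2,1/2]$, put
$$q_\gamma(z)=u^\top z-\tau,\qquad H_\gamma=\{z:q_\gamma(z)=0\}.$$
Since $\gamma$ and $-\gamma$ give the same hyperplane, we use the distance $\rho(\gamma,\gamma')=\min(|\gamma-\gamma'|,|\gamma+\gamma'|)$.

The observations $(Y_t,X_t,Z_t)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$, $t\le T$, follow
$$Y_t=X_t^\top\beta(Z_t)+\varepsilon_t. \tag{2.1}$$
The function $\beta$ is constant on each *regime*, that is, on each cell cut out by $L\ge0$ distinct hyperplanes with parameters $\gamma_1,\dots,\gamma_L\in\Gamma$. Write $q_l=q_{\gamma_l}$ and $H_l=H_{\gamma_l}$. The vectors $X$ and $Z$ may share variables, and only observations with $Z_t\in D$ are used. We suppose that $Z$ has a density $g$ on $D$, and define the moment function
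$$m(z)=g(z)\,E(XY\mid Z=z).$$

**Assumption 1 (sampling).** The observations are independent and identically distributed, and $g(z)E(|XY|^2\mid Z=z)\le B\sigma^2$ on $D$, where $\sigma\ge1$.

**Assumption 2 (regularity).** On $D$ we have $|m|\le B$, and $|m(z)-m(z')|\le B|z-z'|$ whenever $z$ and $z'$ lie in the same regime.

**Assumption 3 (identification).** For each $l$, the jump $\Delta_l$ of $m$ across $H_l$ satisfies $\int_{H_l\cap D}|\Delta_l|^2\ge\kappa$.

The constants $B,\kappa>0$ are fixed. The noise level $\sigma$ may grow with $T$, and we call $n=T/\sigma^2$ the effective sample size.

To interpret the assumptions, write $m=G\beta+e$, where
$$G(z)=g(z)E(XX^\top\mid Z=z),\qquad e(z)=g(z)E(X\varepsilon\mid Z=z).$$
Assumption 2 holds if $\beta$ is bounded and $G,e$ are bounded and Lipschitz. Endogeneity is allowed because $e$ need not vanish. In this case $\Delta_l=G\delta$, where $\delta$ is the jump of $\beta$. Assumption 3 then holds if $\delta^\top G\delta$ is bounded below on a fixed portion of each hyperplane. Adjacent regimes may therefore share a coefficient, as in the degenerate models of [15]. No lower bound on the size of a regime is imposed.

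The difficulty of an arrangement is measured by its *crowding index*
$$\Lambda_0=\max\Big\{1,\ L,\ \max_l\sum_{k\ne l}\frac1{\rho(\gamma_l,\gamma_k)}\Big\}.$$
For independent uniform hyperplanes, $\Lambda_0=O_p(L)$ by Lemma B.1, so $\Lambda_0$ is of order $L$ for a typical arrangement. Let $\mathcal P(\Lambda,\sigma)$ be the class of models that satisfy Assumptions 1–3 and have $\Lambda_0\le\Lambda$. The rate of interest is
$$\psi(\Lambda)=\frac1n\Big(1+\frac{\Lambda^d}{n}\Big).$$

## 3. Estimation and convergence rates

### 3.1. The estimator

The estimator uses constants $\eta\in(0,1)$ and $A\ge1$, and a scale $r\le n^{-1/d}$. Put $v=1/(nr^d)\ge1$ and $R=12Ar$. For a vector $x$, let $[x]_b=x\min(1,b/|x|)$.

Draw independent Poisson variables $N_1,N_2$ with mean $T/3$. The first $N_1$ observations form the first subsample and the next $N_2$ form the second. If $N_1+N_2>T$, report no boundary. For either subsample and a cube $Q$, define
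$$\hat\mu(\cdot)=\frac3T\sum_t[X_tY_t]_{\sigma^2/\eta}\,\mathbb 1\{Z_t\in\cdot\},\qquad a(Q)=\Big[\frac{\hat\mu(Q)}{\operatorname{vol}Q}\Big]_{v/\eta}.$$

Given $\gamma=(u,\tau)$ and $h>0$, tile $H_\gamma$ by $(d-1)$-dimensional cubes $F_j$ of side $h$, using any fixed rule. The *column* with base $F_j$ consists of the five cubes
$$Q_{j,i}=\{x+yu:\ x\in F_j,\ (i-\tfrac12)h<y\le(i+\tfrac12)h\},\qquad i=-2,\dots,2.$$
We retain only the columns contained in $D$, and write $a_{j,i}=a(Q_{j,i})$.

Finally, let $\Gamma(s)$ be a Euclidean $s$-net of $\Gamma$ having at most $C_dx^d$ points in any ball of radius $xs$, $x\ge1$. One is obtained by projecting a grid on the surface of a cube onto the sphere and using a grid for $\tau$.

*Step 1 (scan).* For each $\gamma\in\Gamma(r/3)$, use the first subsample and the columns of $\gamma$ at scale $r$ to compute
$$S(\gamma)=r^{d-1}\sum_j(a_{j,2}-a_{j,-2})^\top(a_{j,1}-a_{j,-1}).$$
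Among the points with $S(\gamma)\ge\kappa/2$, choose a maximal subset whose pairwise $\rho$-distances exceed $2Ar$. Its elements are the *pilots*, and their number is $\hat L$.

*Step 2 (localization).* For each pilot $\tilde\gamma$, use the second subsample and the columns of $\tilde\gamma$ at scale $R$. Put $w_j=a_{j,2}-a_{j,-2}$, $\bar a_j=(a_{j,1}+a_{j,-1})/2$, and
$$M(\gamma)=\sum_jw_j^\top\int_{Q_{j,0}\cap\{q_\gamma>0\}}\{\hat\mu(dz)-\bar a_j\,dz\}.$$
Let $\gamma^{(0)}=\tilde\gamma$ and $s_k=2^{-k}r$. For $k\ge1$, let $\gamma^{(k)}$ maximize $M$ over the points of $\Gamma(s_k)$ within distance $3As_k$ of $\gamma^{(k-1)}$. Stop at the first $k$ with $s_k\le v/n$, and output $\hat\gamma=\gamma^{(k)}$.

When $K\gg T$, most cubes are empty and no single $w_j$ is an accurate estimate of a jump. The method works because each summand of $S$ and $M$ is a product of only two independent factors, each nearly unbiased.

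### 3.2. Recovery of the boundaries

**Theorem 3.1.** *There are positive constants $\eta,A,c_0,C_0,c,C$, depending only on $(d,B,\kappa)$, with the following property. Suppose that*
$$r\le\min(n^{-1/d},c_0/\Lambda),\qquad n^2r^{d+1}\ge C_0\log(1/r). \tag{3.1}$$
*For every model in $\mathcal P(\Lambda,\sigma)$ there is an event $\mathcal E$ with $P(\mathcal E^c)\le C\exp(-cn^2r^{d+1})$ on which $\hat L=L$. The estimates can be labelled so that, for all $l\le L$ and $x>0$,*
$$P\Big\{\mathcal E,\ \rho(\hat\gamma_l,\gamma_l)>\frac{x}{n^2r^d}\Big\}\le Ce^{-cx}. \tag{3.2}$$

The bound is non-asymptotic and has exponential tails, although only second moments are assumed. The largest admissible $r$ gives the following rates.

**Corollary 3.1.** *Suppose $n^2\ge C_1\Lambda^{d+1}\log(2\Lambda)$ for a large constant $C_1(d,B,\kappa)$, and take $r=\min(n^{-1/d},c_0/\Lambda)$. Uniformly over $\mathcal P(\Lambda,\sigma)$, we have $P(\mathcal E)\to1$ as $n\to\infty$, and*
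$$E\{\rho(\hat\gamma_l,\gamma_l);\mathcal E\}\le C\psi(\Lambda),\qquad E\{\max_l\rho(\hat\gamma_l,\gamma_l);\mathcal E\}\le C\psi(\Lambda)\log(2\Lambda).$$
*The points of $D$ placed on the wrong side of at least one boundary have expected volume on $\mathcal E$ at most $C\Lambda\psi(\Lambda)$, which tends to zero.*

**Remark 3.1.** No bound on $L$ is needed in advance. Suppose $n$ is large and $\Lambda_0^{d+1}\log n\le cn^2$. Run Step 1 on half of the data with $r=(C\log n/n^2)^{1/(d+1)}$, which satisfies (3.1). The proof shows that on $\mathcal E$ each pilot has error at most $Ar<1/(4\Lambda_0)$. The crowding index $\hat\Lambda$ of the pilots therefore lies in $[\Lambda_0/2,2\Lambda_0]$. Corollary 3.1 then applies to the other half with $\Lambda=2\hat\Lambda$.

## 4. Lower bounds and the recovery threshold

The lower bounds come from the following *random model*. The $\gamma_l$ are independent and uniform on $\Gamma$, and the regimes receive independent uniform signs $\beta\in\{-1,1\}$. The covariate $Z$ is uniform on $D$, $X=1$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $Z$. Let $\rho_H$ be the Hausdorff distance between finite sets of hyperplanes induced by $\rho$.

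**Theorem 4.1.** *There are positive constants $B_d,\kappa_d,\Lambda_d,c$, depending only on $d$, such that the following holds for $B\ge B_d$, $\kappa\le\kappa_d$, $\Lambda\ge\Lambda_d$ and $\sigma\ge1$. All suprema are over $\mathcal P(\Lambda,\sigma)$.*

*(i) Suppose $n^2\ge\Lambda^{d+1}\log\Lambda$. Every estimator $\hat\gamma_1$, even one that is given all the other boundaries, satisfies*
$$\sup P\{\rho(\hat\gamma_1,\gamma_1)\ge c\psi(\Lambda)\}\ge1/3.$$
*Every estimator $\hat{\mathcal G}$ of the set $\mathcal G=\{\gamma_1,\dots,\gamma_L\}$ satisfies*
$$\sup P\{\rho_H(\hat{\mathcal G},\mathcal G)\ge c\psi(\Lambda)\log\Lambda\}\ge1/3.$$

*(ii) Suppose $n^2\le c\Lambda^{d+1}\log\Lambda$. Every estimator $\hat L$ satisfies $\sup P(\hat L\ne L)\ge1/3$.*

Thus both rates in Corollary 3.1 and its sample size condition are optimal up to constants, logarithms included. The same threshold governs typical arrangements, and the transition is abrupt.

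**Theorem 4.2.** *Consider the random model with $L\to\infty$ and any $\sigma\ge1$.*

*(i) If $n^2/(L^{d+1}\log L)\to\infty$, the estimator of Section 3 with a suitable $r$ satisfies $P(\hat L=L)\to1$ and $\max_l\rho(\hat\gamma_l,\gamma_l)=o_p(1/L)$.*

*(ii) If $n^2/(L^{d+1}\log L)\to0$, take any $\alpha>1/d$ and any estimator consisting of at most $L$ hyperplanes. The expected proportion of true boundaries within distance $L^{-\alpha}$ of an estimated one tends to zero.*

A fixed net of $L$ hyperplanes is already within $CL^{-1/d}$ of every boundary. Below the threshold, therefore, the data cannot improve this exponent for any positive fraction of the boundaries.

**Remark 4.1.** By Lemma B.1(a), two independent uniform points of $D$ share a regime with probability $O(L^{-d})$. The Cauchy–Schwarz inequality then shows that the random model has of order $L^d$ regimes, in probability. Also, a new point shares its regime with some observation with probability $O(T/L^d)$. So if $L^d/T\to\infty$, no method predicts the sign $\beta(Z)$ asymptotically better than chance, even when Theorem 4.2(i) recovers the whole partition.

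## 5. Computation

Joint least squares searches over $L$-tuples of hyperplanes. Steps 1 and 2 examine one hyperplane at a time.

**Proposition 5.1.** *Under the conditions of Theorem 3.1, on $\mathcal E$ the estimator is computed in $O(T^3)$ arithmetic operations. The implied constant depends only on $(d,p,B,\kappa)$.*

The exponent depends on neither $L$ nor $d$. The constant grows at least exponentially with $d$.

## 6. Oracle property of a least squares refinement

Let $\sigma=1$, and consider a sequence of models in $\mathcal P(\Lambda,1)$ with $\Lambda^d=o(T)$. Fix one boundary $l$ in each model, oriented to agree with $\hat\gamma_l$. Let $\beta^\pm(z)$ be the coefficients on the two sides of $H_l$ at the orthogonal projection of $z$ onto $H_l$, and put $\delta=\beta^+-\beta^-$. An oracle that knows these functions can use the criterion
$$\mathbb O(\gamma)=\sum_t\{Y_t-X_t^\top\beta^{\operatorname{sgn}q_\gamma(Z_t)}(Z_t)\}^2,$$
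where $\operatorname{sgn}0=-$.

Since $\Lambda^d=o(T)$, we can choose $h$ and $a_T\to\infty$ with
$$a_T^2\{h\Lambda+(Th^d)^{-1/2}\}\to0. \tag{6.1}$$
Let $\hat\gamma_l$ be the estimator of Corollary 3.1. Let $\hat\beta_t^\pm$ be the least squares coefficient over $\{|\beta|\le B\}$, of minimal norm in case of ties, computed from the observations $s\ne t$ with $|Z_s-Z_t|\le h$ and $\pm q_{\hat\gamma_l}(Z_s)>0$. Define $\mathbb F$ in the same way as $\mathbb O$, with $\hat\beta_t^\pm$ in place of $\beta^\pm(Z_t)$. Put
$$\mathcal U=\{\gamma\in\Gamma:|\gamma-\hat\gamma_l|\le a_T/T\},\qquad \mathcal U_0=\{\gamma\in\Gamma:|\gamma-\gamma_l|\le2a_T/T\}.$$

**Assumption 4.** (i) $Z\in D$; the quantities $g$, $|X|$, $|\beta|$ and $E(\varepsilon^2\mid X,Z)$ are at most $B$; $E(\varepsilon\mid X,Z)=0$; and $G$ is $B$-Lipschitz on $D$.

(ii) Given $(X,Z)$, the error has a density bounded by $B$. For each $a>0$,
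$$\lim_{x\downarrow0}\limsup_{T\to\infty}\,T\,P\{|q_l(Z)|\le a/T,\ |X^\top\delta(Z)|\le x\}=0.$$

Part (ii) serves only to exclude near ties in the oracle criterion.

**Theorem 6.1.** *In this setting, under (6.1) and Assumption 4(i),*
$$\sup_{\gamma\in\mathcal U_0}\big|\{\mathbb F(\gamma)-\mathbb F(\gamma_l)\}-\{\mathbb O(\gamma)-\mathbb O(\gamma_l)\}\big|=o_p(1), \tag{6.2}$$
*and all minimizers of $\mathbb F$ over $\mathcal U$ lie within $O_p(1/T)$ of $\gamma_l$. If Assumption 4(ii) also holds, then*
$$P\big(\arg\min_{\mathcal U}\mathbb F=\arg\min_{\mathcal U_0}\mathbb O\big)\to1.$$

Hence any limit law for the oracle's set of minimizers, or for its centroid as used in [15, 16], also holds for the feasible set. Not knowing the other boundaries and up to $o(T)$ coefficient vectors has no asymptotic cost. The models behind Theorem 4.1 satisfy Assumption 4(i) when $\sigma=1$, so the rate $1/T$ cannot extend to $\Lambda^d/T\to\infty$.

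## 7. Discussion

The number of regimes limits estimation of the regression function, but the boundaries remain estimable well beyond that limit. Segmented models with many hyperplanes therefore have a structure that can be learned even when accurate prediction is impossible.

Several restrictions remain. The threshold is determined only up to constants. The tuning uses $\sigma$, $B$ and $\kappa$, and we have not studied the method numerically. The lower bounds use the freedom in Assumption 3 for some adjacent regimes to share a coefficient. Special arrangements, such as parallel ones, can be easier than their crowding index suggests. Finally, unlike [15], we require independent observations and a continuously distributed $Z$.

## Appendix A. Proofs for Sections 3 and 5

Constants $C,c$ depend only on $(d,B,\kappa)$. Constants $C',c'$ may also depend on $\eta$ and $A$. We choose $\eta$ small and $A$ large, then $c_0$ small, and then $C_0$ large. We often use the facts that $\rho(\gamma_l,\gamma_k)\ge1/\Lambda$ for $k\ne l$, that $|q_\gamma-q_{\gamma'}|\le\sqrt2|\gamma-\gamma'|$ on $D$, and that there are at most $Ch^{1-d}$ columns at scale $h$.

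### A.1. Geometry

**Lemma A.1.** *For $\gamma,\gamma'\in\Gamma$, the set $\{z\in H_\gamma:|z|\le2,\ |q_{\gamma'}(z)|\le s\}$ has area at most $Cs/\rho(\gamma,\gamma')$.*

*Proof.* Write $\rho=\rho(\gamma,\gamma')$, and orient $\gamma'$ so that the angle $\phi$ between the normals is at most $\pi/2$. For $z=\tau u+x$ with $x\perp u$, we have $q_{\gamma'}(z)=\alpha+u'^\top x$, where $\alpha=\tau\cos\phi-\tau'$. The gradient in $x$ has norm $\sin\phi$. Moreover,
$$\rho\le|u-u'|+|\tau-\tau'|\le2\sin\phi+|\alpha|.$$
If $\sin\phi\ge\rho/8$, the set lies in a strip of width at most $16s/\rho$. Otherwise $|\alpha|\ge3\rho/4$, and $|q_{\gamma'}|\ge\rho/2$ for $|x|\le2$. The set is then empty unless $s\ge\rho/2$, in which case the bound is trivial. ∎

Fix $l$ and consider the columns at scale $h$ of some $\tilde\gamma$ with $|\tilde\gamma-\gamma_l|\le h/3$. Since $\sqrt2/3<1/2$, the hyperplane $H_l$ meets a column only in its middle cube. Call a column *clean* if no other $H_k$ meets it. By Assumption 2, each clean column has vectors $m_j^\pm$ of norm at most $B$ such that $|m-m_j^\pm|\le Ch$ on its part $\{\pm q_l>0\}$. Put $J_j=m_j^+-m_j^-$.

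**Lemma A.2.** *Suppose $h\Lambda\le c$.*

*(a) The bases of the unclean columns have total area at most $Ch\Lambda$.*

*(b) $h^{d-1}\sum_{\rm clean}|J_j|^2\ge\kappa-Ch\Lambda$.*

*(c) Let $|\gamma-\tilde\gamma|\le h/3$ and $s=|\gamma-\gamma_l|$. Let $\nu_j$ be the volume of the part of $Q_{j,0}$ where $q_\gamma$ and $q_l$ have different signs. Then $\nu_j\le Csh^{d-1}$ and $\sum_{\rm clean}|J_j|^2\nu_j\ge cs$.*

*Proof.* (a) If $H_k$ meets a column, then $|q_k|\le Ch$ on its base. Also $\rho(\tilde\gamma,\gamma_k)\ge\rho(\gamma_l,\gamma_k)/2$. Apply Lemma A.1 and sum over $k\ne l$.

(b) Points of $H_l\cap D$ outside the retained columns are within $Ch$ of the unit sphere. They have area at most $Ch$ because $|\tau_l|\le1/2$. Within a column, $H_l$ has area at most $(1+Ch)h^{d-1}$, and in a clean column $|\Delta_l-J_j|\le Ch$. Combine these facts with (a), the bound $|\Delta_l|\le2B$, and Assumption 3.

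(c) For a base point $x$, let $z_0(x)$ be the point where the line $x+\mathbb R\tilde u$ meets $H_l$. Both $H_l$ and $H_\gamma$ cross this line inside the middle cube. Hence
$$\nu_j=\int_{F_j}\frac{|q_\gamma(z_0(x))|}{u^\top\tilde u}\,dx,\qquad \tfrac12\le u^\top\tilde u\le1.$$
The upper bound follows from $|q_\gamma(z_0)|\le\sqrt2s$. Since $s<1$, we have $\rho(\gamma,\gamma_l)=s$. By Lemma A.1, and because projection does not increase area, the base points with $|q_\gamma(z_0(x))|\le\theta s$ have area at most $C\theta$. By (b),
$$\sum_{\rm clean}|J_j|^2\nu_j\ge\theta s(\kappa-Ch\Lambda-C\theta).$$
Take $\theta$ to be a small constant. ∎

### A.2. Proof of Theorem 3.1

Extend the data to an infinite independent sequence, so that the two subsamples are independent Poisson processes. This changes the estimator only if $N_1+N_2>T$. That event has probability at most $e^{-cT}$, and we exclude it from $\mathcal E$. Note that $T\ge n^2r^{d+1}$.

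**Moments.** Let $\bar m(z)=g(z)E([XY]_{\sigma^2/\eta}\mid Z=z)$. Since $|[x]_b-x|\le|x|^2/b$, we have $|\bar m-m|\le B\eta$. For a cube $Q\subset D$, the vector $\hat\mu(Q)$ has mean $\int_Q\bar m$ and total variance at most $3B\operatorname{vol}(Q)/n$. If $Q$ has side $h\ge r$, the same truncation inequality gives
$$|a(Q)|\le v/\eta,\qquad E|a(Q)|^2\le Cv,\qquad\Big|Ea(Q)-h^{-d}\int_Qm\Big|\le C\eta. \tag{A.1}$$
Statistics computed from disjoint cubes are independent.

**The scan.** If $|\gamma-\gamma_l|\le r/3$, then (A.1) and Lemma A.2(a,b) give
$$ES(\gamma)\ge\kappa-C(\eta+r\Lambda)\ge3\kappa/4.$$

Suppose instead that $\rho(\gamma,\gamma_k)>Ar$ for all $k$. If $\gamma_l$ is the nearest boundary, the triangle inequality gives $\rho(\gamma,\gamma_k)\ge\rho(\gamma_l,\gamma_k)/2$ for $k\ne l$. By Lemma A.1, the columns met by some boundary have total base area at most $C(A^{-1}+r\Lambda)$. In every other column, both factors of the summand have mean of norm at most $C(\eta+r)$. Therefore
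$$ES(\gamma)\le C(A^{-1}+r\Lambda+\eta)\le\kappa/4.$$
This also covers $L=0$.

The terms of $S(\gamma)$, including the factor $r^{d-1}$, are independent and bounded by $4r^{d-1}v^2/\eta^2$. Their variances sum to at most $Cr^{d-1}v^2$. Since $r^{d-1}v^2=1/(n^2r^{d+1})$, Bernstein's inequality yields
$$P\{|S(\gamma)-ES(\gamma)|\ge\kappa/4\}\le2\exp(-c'n^2r^{d+1}).$$
Let $\mathcal E$ be the event that $N_1+N_2\le T$ and that none of the at most $Cr^{-d}$ net points has such a deviation. By (3.1), it has the stated probability.

On $\mathcal E$, every point with $S\ge\kappa/2$ is within $Ar$ of a boundary, and every boundary has such a point. Take $4Ac_0<1$. Two points near the same boundary are then at most $2Ar$ apart, and two points near different boundaries are more than $2Ar$ apart. So there is exactly one pilot for each boundary.

**Drift of $M$.** Condition on a first subsample for which the scan succeeds. Fix a pilot $\tilde\gamma$, and orient $\gamma_l$ so that $|\tilde\gamma-\gamma_l|\le Ar$. Lemma A.2 applies with $h=R$. For $|\gamma-\tilde\gamma|\le R/3=4Ar$,
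$$E\{M(\gamma)-M(\gamma_l)\}=\sum_j\int_{Q_{j,0}}(\mathbb 1\{q_\gamma>0\}-\mathbb 1\{q_l>0\})\,(Ew_j)^\top(\bar m-E\bar a_j)\,dz.$$
In a clean column, up to errors of norm $C(\eta+R)$, we have $Ew_j=J_j$, and $\bar m-E\bar a_j=\pm J_j/2$ on $\{\pm q_l>0\}$. Such a column contributes at most $\{-|J_j|^2/2+C(\eta+R)\}\nu_j$. Every column contributes at most $C\nu_j$ in absolute value. For small $\eta$ and $R\Lambda$, Lemma A.2 therefore gives
$$-C|\gamma-\gamma_l|\le E\{M(\gamma)-M(\gamma_l)\}\le-c|\gamma-\gamma_l|. \tag{A.2}$$

Now let $s\le r/2$, $|\gamma^*-\gamma_l|\le s$ and $As<|\gamma-\gamma_l|\le5As$. Both points are within $4Ar$ of $\tilde\gamma$. The constants in (A.2) do not depend on $A$, so for large $A$,
$$E\{M(\gamma)-M(\gamma^*)\}\le-s. \tag{A.3}$$

**Fluctuation of $M$.** Put $\omega=1/(n^2r^d)=v/n=r^dv^2$. We claim that, for the points in (A.3),
$$P\{M(\gamma)\ge M(\gamma^*)\}\le\exp(-c's/\omega). \tag{A.4}$$

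Let $\varphi=\mathbb 1\{q_\gamma>0\}-\mathbb 1\{q_{\gamma^*}>0\}$ and $\bar\nu_j=\int_{Q_{j,0}}|\varphi|$. Then $\bar\nu_j\le R^d$, and $\sum_j\bar\nu_j\le C's$ by Lemma A.2(c). The difference $M(\gamma)-M(\gamma^*)$ is the sum of the independent variables
$$W_j=w_j^\top\int_{Q_{j,0}}\varphi\,\{\hat\mu(dz)-\bar a_j\,dz\}.$$

Take $\lambda=\theta/\omega$, with $\theta$ small in terms of $\eta$ and $A$. One observation in $Q_{j,0}$ contributes at most
$$\lambda\cdot\frac{2v}\eta\cdot\frac{3\sigma^2}{\eta T}=\frac{6\theta}{\eta^2}\le1$$
in absolute value to $\lambda W_j$. The exponential formula for Poisson sums, with $e^y\le1+y+y^2$ for $|y|\le1$, gives
$$E(e^{\lambda W_j}\mid w_j,\bar a_j)\le e^{y_1+y_2},$$
where
$$y_1=\lambda w_j^\top\int_{Q_{j,0}}\varphi\,(\bar m-\bar a_j)\,dz,\qquad y_2=3B\lambda^2|w_j|^2\bar\nu_j/n.$$
The deterministic bound in (A.1) gives $|y_1|\le C'\lambda r^dv^2=C'\theta$ and $y_2\le C'\theta^2/v$. Both are at most $1/2$ for small $\theta$. The second moment bound in (A.1) and the independence of $w_j$ and $\bar a_j$ give
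$$Ey_1=\lambda EW_j,\qquad Ey_1^2\le C\lambda^2\bar\nu_j^2v^2\le C'\lambda^2\omega\bar\nu_j,\qquad Ey_2\le C\lambda^2\omega\bar\nu_j.$$
Since $e^{y_1+y_2}\le1+y_1+2y_1^2+2y_2$, it follows that
$$Ee^{\lambda W_j}\le\exp(\lambda EW_j+C'\lambda^2\omega\bar\nu_j).$$
Multiply over $j$ and use (A.3). The probability in (A.4) is at most $\exp\{-\lambda s(1-C'\theta)\}$, which proves the claim.

**The successive grids.** Let $\gamma_k^*\in\Gamma(s_k)$ be within $s_k$ of $\gamma_l$. Let $\mathcal E_k$ be the event that $M(\gamma)<M(\gamma_k^*)$ for every $\gamma\in\Gamma(s_k)$ with $As_k<|\gamma-\gamma_l|\le5As_k$. There are at most $C'$ such points, so $P(\mathcal E_k^c)\le C'e^{-c's_k/\omega}$.

Suppose $|\gamma^{(k-1)}-\gamma_l|\le As_{k-1}$, as is true for $k=1$. Then $\gamma_k^*$ is a candidate at stage $k$, and every candidate is within $5As_k$ of $\gamma_l$. On $\mathcal E_k$ it follows that $|\gamma^{(k)}-\gamma_l|\le As_k$. All later stages together move the estimate by at most $3As_k$. Hence the final error is always at most $4Ar$, and for $k\ge1$ with $s_k>\omega$,
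$$P(|\hat\gamma_l-\gamma_l|>4As_k)\le\sum_{i\le k}C'e^{-c's_i/\omega}\le C'e^{-c's_k/\omega}.$$
For $x\ge8A$, take the least $k\ge0$ with $4As_k\le x\omega$. Either $k=0$ or $s_k>x\omega/(8A)\ge\omega$, and (3.2) follows in both cases. Smaller $x$ are covered by enlarging the constant. ∎

### A.3. Proof of Corollary 3.1

For the stated $r$,
$$n^2r^{d+1}=\min\{n^{1-1/d},\ c_0^{d+1}n^2/\Lambda^{d+1}\},\qquad 1/(n^2r^d)\le C\psi(\Lambda).$$
Thus (3.1) holds when $C_1$ is large. The ratio $n^2/\Lambda^{d+1}$ is at least $n$ if $\Lambda^{d+1}\le n$, and at least $c\log n$ otherwise. So $P(\mathcal E)\to1$ and $\Lambda\psi(\Lambda)\to0$. The expectation bounds follow by integrating (3.2), with a union bound for the maximum. Each boundary misclassifies volume at most $C\rho(\hat\gamma_l,\gamma_l)$, and $L\le\Lambda$. ∎

### A.4. Proof of Proposition 5.1

By (3.1), $1/r\le T^{2/(d+1)}$. Only columns containing observations contribute to $S$ or $M$. They are found by sorting, and the volume of a cube cut by a halfspace takes $O(1)$ operations. One evaluation therefore costs $O(T\log T)$. The scan makes $O(T^{2d/(d+1)})$ evaluations. On $\mathcal E$ it retains $O(L)$ points, so choosing the pilots costs $O(L^2)$. Step 2 makes $O(L\log T)$ evaluations. Since $L\le1/r\le T^{2/3}$, the total is $O(T^3)$. ∎

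## Appendix B. Proofs for Section 4

Here constants depend only on $d$. Every realization of the random model satisfies Assumptions 1 and 2 with $B_d=\max(1,2/\operatorname{vol}D)$.

### B.1. Random arrangements

Let $\gamma_2,\dots,\gamma_L$ be independent and uniform on $\Gamma$. Call them the *background*, and call the pieces into which they divide $D$ the *background cells*.

**Lemma B.1.** *(a) Two points $z,z'\in D$ lie in the same background cell with probability at most $\exp\{-c(L-1)|z-z'|\}$.*

*(b) With probability tending to one as $L\to\infty$, all background cells have diameter at most $L^{-1/3}$.*

*(c) Add any fixed $\gamma_1\in\Gamma$ and give the regimes independent uniform signs. Then $P(\Lambda_0>3aL)\le C/a^2$ for $a\ge C$. Assumption 3 holds with some $\kappa_d>0$ with probability tending to one, uniformly in $\gamma_1$.*

*Proof.* (a) Suppose $|u^\top z|\le1/4$. The interval between $u^\top z$ and $u^\top\{z+(z'-z)/8\}$ then lies in $[-1/2,1/2]$. So a uniform hyperplane separates $z$ and $z'$ with probability at least
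$$\tfrac18E\big[|u^\top(z'-z)|\,\mathbb 1\{|u^\top z|\le1/4\}\big]\ge c|z-z'|.$$
For the last step, note that $P(|u^\top z|\le1/4)$ is bounded below, while $P(|u^\top e|\le\theta)\to0$ as $\theta\to0$, uniformly over unit vectors $e$. Independence gives (a).

(b) The sets $\{\gamma:q_\gamma(z)q_\gamma(z')<0\}$ form a VC class. Their empirical frequencies are therefore uniformly within $O_p(L^{-1/2})$ of their probabilities [12, Theorem 2.14.1]. These probabilities are at least $cL^{-1/3}$ when $|z-z'|>L^{-1/3}$.

(c) For fixed $\gamma$ and uniform $\gamma_k$, the variable $U_k=1/\rho(\gamma,\gamma_k)$ satisfies $P(U_k>x)\le Cx^{-2}$, because $d\ge2$. So some pair of boundaries has $1/\rho>aL$ with probability at most $C/a^2$. The truncation $\bar U_k=\min(U_k,aL)$ satisfies
$$E\bar U_k\le C,\qquad E\bar U_k^2\le C\log(aL),\qquad E\bar U_k^4\le C(aL)^2.$$
Condition on $\gamma=\gamma_l$. Markov's inequality for the fourth central moment gives, for $a\ge C$,
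$$P\Big(\sum_{k\ne1,l}\bar U_k>aL\Big)\le C\,\frac{L(aL)^2+L^2\log^2(aL)}{(aL)^4}\le\frac C{a^2L}.$$
A union bound over $l$ proves the first assertion.

The other hyperplanes divide $H_l\cap D$ into facets, whose total area is at least $c$. Different facets border disjoint pairs of regimes. Hence $\int|\Delta_l|^2$ is a constant times a sum of facet areas multiplied by independent Bernoulli$(1/2)$ variables. On the event in (b), each area is at most $CL^{-1/3}$. By Hoeffding's inequality, the sum is below half its mean with probability at most $\exp(-cL^{1/3})$. A union bound over $l$ completes the proof. ∎

### B.2. The information in one boundary

Let $P_\gamma$ be the joint law of the background and the data when $\gamma_1=\gamma$, with the signs integrated out. Let $P_\varnothing$ be this law when only the background hyperplanes are present.

**Lemma B.2.** *Let $L\ge2$.*

*(a) If $\gamma$ and $\gamma'$ have the same normal and their offsets differ by $s$, then $\mathrm{KL}(P_{\gamma'}\|P_\gamma)\le Cs/\psi(L)$.*

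*(b) $\mathrm{KL}(P_\gamma\|P_\varnothing)\le Cn^2/L^{d+1}$.*

*Proof.* Consider $k$ responses sharing one random sign of mean $\mu$. Let $\pi_\mu$ be their law, and put $\lambda=k/\sigma^2$ and $\xi=\tanh(\sigma^{-2}\sum Y_t)$. Then $d\pi_\mu/d\pi_0=1+\mu\xi$, and $\xi$ is the posterior mean of the sign under $\pi_0$. Also
$$E_{\pi_0}\xi^2\le\min(1,\lambda+\lambda^2)\le\min(1,2\lambda).$$
We claim that
$$\mathrm{KL}(\pi_{\mu'}\|\pi_\mu)\le8\lambda(\mu^2+\mu'^2). \tag{B.1}$$
If $|\mu|\le1/2$, the chi-square divergence is at most $2(\mu-\mu')^2E_{\pi_0}\xi^2$, which suffices. If $|\mu|>1/2$, joint convexity bounds the left side by the divergence between the two pure signs. That divergence is $2\lambda\le8\lambda\mu^2$.

Now condition on the background and on all the $Z_t$. Responses in different background cells are independent under each law considered.

(a) The two hyperplanes divide the observations of a cell into a lower, a middle and an upper group. Let $\lambda_-,\lambda,\lambda_+$ be their sizes divided by $\sigma^2$. The outer groups have the same joint law under both hypotheses, with posterior means $\xi_-$ and $\xi_+$. Given them, the middle group has law $\pi_{\xi_+}$ under one hypothesis and $\pi_{\xi_-}$ under the other. By (B.1), the cell contributes at most
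$$16\lambda\min(1,\lambda_-+\lambda_+).$$
Summed over cells, $E\sum\lambda\le Cns$. Counting pairs with Lemma B.1(a) gives
$$E\sum\lambda(\lambda_-+\lambda_+)\le Cn^2s\int_{\mathbb R^d} e^{-cL|x|}dx\le Cn^2sL^{-d}.$$
So the divergence is at most $Cns\min(1,n/L^d)\le Cs/\psi(L)$.

(b) Now $H_\gamma$ divides each cell into two groups. Given the upper group, the lower one has law $\pi_0$ under $P_\gamma$ and $\pi_{\xi_+}$ under $P_\varnothing$. The cell contributes at most $16\lambda_-\lambda_+$. If $H_\gamma$ separates $z$ and $z+x$, then $z$ is within $|x|$ of $H_\gamma$. Hence
$$E\sum\lambda_-\lambda_+\le Cn^2\int_{\mathbb R^d}|x|e^{-cL|x|}dx\le Cn^2L^{-d-1}.\qquad∎$$

We also use the following form of Fano's inequality. For any laws $P,Q$ and any event $\mathcal A$,
$$P(\mathcal A)\log\{1/Q(\mathcal A)\}\le\mathrm{KL}(P\|Q)+\log2. \tag{B.2}$$

### B.3. Proof of Theorem 4.1

Take $L=\lfloor\Lambda/A_0\rfloor$ for a large constant $A_0$, and then take $\Lambda_d$ large. By Lemma B.1(c), conditioning on one hyperplane where necessary, each prior used below gives probability at least $0.98$ to $\mathcal P(\Lambda,\sigma)$. It is therefore enough to show that each Bayes error probability is at least $0.4$. Note that $\psi(L)\asymp\psi(\Lambda)$ and $\log L\asymp\log\Lambda$.

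(i) The hypothesis implies $\psi(L)\log L\le2/L$. For one boundary, take two parallel values of $\gamma_1$ at distance $s=c_1\psi(L)$. For small $c_1$, Lemma B.2(a) and Pinsker's inequality bound the total variation distance by $0.2$. An error of at least $s/2$ then has average probability at least $0.4$, even with the background revealed.

For the Hausdorff loss, put $s=c_1\psi(L)\log L\le2c_1/L$. Draw $L$ independent uniform hyperplanes and reveal them. Draw a hidden uniform index $I$, and move the offset of the $I$th hyperplane by $s$ in the direction of zero. Generate the data from the resulting arrangement.

Let $P$ be the joint law of $I$, the revealed hyperplanes and the data. Let $Q$ be the same law when no hyperplane is moved. Conditioning on $I$ and the $I$th hyperplane, Lemma B.2(a) gives $\mathrm{KL}(P\|Q)\le Cc_1\log L$. Any guess $\hat I$ has $Q(\hat I=I)=1/L$. By (B.2), $P(\hat I=I)\le0.1$ for small $c_1$ and large $L$.

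With probability at least $0.98$, the revealed hyperplanes are pairwise at least $1/\Lambda\ge3s$ apart. The $L$ possible arrangements are then at mutual Hausdorff distance at least $s$. An estimate with error below $s/2$ would identify $I$. So the error is at least $s/2$ with probability at least $0.88$.

(ii) Take $N=\lfloor L^{1/4}\rfloor$ parallel hyperplanes $\gamma^1,\dots,\gamma^N\in\Gamma$ at spacing $1/N$. We compare $P_\varnothing$, which has $L-1$ boundaries, with $\bar P=N^{-1}\sum_iP_{\gamma^i}$, which has $L$. Put
$$\ell_i=dP_{\gamma^i}/dP_\varnothing,\qquad\bar\ell_i=\ell_i\mathbb 1\{\ell_i\le\sqrt N\}.$$
Since $x\log x\ge-1$, Markov's inequality and Lemma B.2(b) give
$$P_{\gamma^i}(\ell_i>\sqrt N)\le\frac{2(Cn^2L^{-d-1}+1)}{\log N}\le0.1,$$
provided that $c$ in the theorem is small and $L$ is large.

Condition on the background and the design. The ratio $\ell_i$ depends only on responses in cells that meet $H_{\gamma^i}$. On the event of Lemma B.1(b), no cell meets two of these hyperplanes. The $\bar\ell_i$ are then conditionally independent under $P_\varnothing$, and their average has conditional variance at most $N^{-1/2}$. Therefore
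$$\mathrm{TV}(P_\varnothing,\bar P)\le E_\varnothing\Big(1-\frac1N\sum_i\bar\ell_i\Big)_+\le0.1+N^{-1/4}+o(1)\le0.2.$$
Every test has average error probability at least $0.4$. ∎

### B.4. Proof of Theorem 4.2

(i) Choose $\Lambda$ with $\Lambda/L\to\infty$ so slowly that $n^2/(\Lambda^{d+1}\log\Lambda)\to\infty$. By Lemma B.1(c), the model belongs to $\mathcal P(\Lambda,\sigma)$, with constants $B_d$ and $\kappa_d$, with probability tending to one. Apply Corollary 3.1, noting that $\psi(\Lambda)\log\Lambda=o(1/L)$.

(ii) Let $\mathcal A$ be the event that $\gamma_1$ is within $L^{-\alpha}$ of an estimated hyperplane. By symmetry, $P(\mathcal A)$ is the expected proportion in question. Under a reference law $Q$, let the background and the data follow $P_\varnothing$, and let $\gamma_1$ be independent and uniform. Then $Q(\mathcal A)\le CL^{1-\alpha d}$. Lemma B.2(b) gives $\mathrm{KL}(P\|Q)=o(\log L)$, so (B.2) yields $P(\mathcal A)\to0$. ∎

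## Appendix C. Proof of Theorem 6.1

Let $\mathcal S=\{z\in D:|q_l(z)|\le3a_T/T\}$. All $\gamma\in\mathcal U_0$ classify the points outside $\mathcal S$ as $\gamma_l$ does. Let $\mathcal S^\circ$ consist of the points of $\mathcal S$ at distance more than $h$ from every other boundary. Condition (6.1) implies $a_T/T=o(h)$.

By Lemma A.1, the expected number of observations in $\mathcal S\setminus\mathcal S^\circ$ is at most $Ca_Th\Lambda$. The expected number of pairs in $\mathcal S$ at distance at most $h$ is at most $Ca_T^2h^{d-1}$. Both tend to zero. We may therefore work on the event that there are no such observations or pairs, and that $|\hat\gamma_l-\gamma_l|\le a_T/(2T)$. On this event $\gamma_l\in\mathcal U\subset\mathcal U_0$. Moreover, for $Z_t\in\mathcal S$, the coefficient $\hat\beta_t^\pm$ equals its version $\tilde\beta_t^\pm$ computed with $\gamma_l$ in place of $\hat\gamma_l$.

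**Approximation of the criterion.** For $z\in\mathcal S^\circ$, let
$$\mathcal N^\pm=\{z'\in D:|z'-z|\le h,\ \pm q_l(z')>0\}.$$
This set lies in the regime with coefficient $\beta^\pm(z)$. For large $T$ it contains $(1-h/2)z+(h/2)y$ whenever $|y-(\tau_l\pm\frac14)u_l|\le1/8$. So its volume is at least $ch^d$.

Given $Z_t=z$, let $\hat G$ and $\hat e$ be the sums of $X_sX_s^\top$ and $X_s\varepsilon_s$ over $s\ne t$ with $Z_s\in\mathcal N^\pm$, each divided by $(T-1)\operatorname{vol}\mathcal N^\pm$. Put $\vartheta=h+(Th^d)^{-1/2}$. A bias and variance calculation gives
$$E\|\hat G-G(z)\|+E|\hat e|\le C\vartheta.$$
The error $\zeta_t=\tilde\beta_t^\pm-\beta^\pm(z)$ has norm at most $2B$ and satisfies the least squares inequality $\zeta_t^\top\hat G\zeta_t\le2\zeta_t^\top\hat e$. Hence $E\{\zeta_t^\top G(z)\zeta_t\}\le C\vartheta$. Since $X_t$ and $\zeta_t$ are independent given $Z_t$,
$$E\sum_t\mathbb 1\{Z_t\in\mathcal S^\circ\}(X_t^\top\zeta_t)^2\le Ca_T\vartheta.$$
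Replacing $\beta^\pm$ by $\tilde\beta_t^\pm$ changes a squared residual by at most $C(1+|\varepsilon_t|)|X_t^\top\zeta_t|$. By the Cauchy–Schwarz inequality, the sum of these changes over $\mathcal S^\circ$ and over both signs has expectation at most $Ca_T\sqrt\vartheta\to0$. This proves (6.2).

**Localization.** Let $\mathcal W_\gamma$ be the part of $\mathcal S^\circ$ where $q_\gamma$ and $q_l$ have different signs. On our event, $\mathbb O(\gamma)-\mathbb O(\gamma_l)$ equals
$$\mathbb O^\circ(\gamma)=\sum_t\mathbb 1\{Z_t\in\mathcal W_\gamma\}\big[\{X_t^\top\delta(Z_t)\}^2+2\operatorname{sgn}(q_l(Z_t))\,\varepsilon_tX_t^\top\delta(Z_t)\big].$$
The mean of this sum is $T\int_{\mathcal W_\gamma}\delta^\top G\delta$. On $H_l$ we have $\Delta_l=G\delta$ and $\|G\|\le B^3$, so $\delta^\top G\delta\ge|\Delta_l|^2/B^3$.

Put $s=|\gamma-\gamma_l|$. Discard the points $z_0\in H_l\cap D$ that are within $2h$ of the sphere or of another boundary, and those with $|q_\gamma(z_0)|\le\theta s$. By Lemma A.1, the discarded area is at most $C(h\Lambda+\theta)$. From each remaining point, a normal segment of length $\theta s$ lies in $\mathcal W_\gamma$. Along it $\delta$ is constant and $G$ changes by $o(1)$. For small $\theta$ and large $T$, Assumption 3 gives $E\mathbb O^\circ(\gamma)\ge cTs$.

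For $|\gamma-\gamma_l|\le s$, the summands are a fixed function times indicators from a VC class. They have an envelope with second moment at most $Cs$. The maximal inequality [12, Theorem 2.14.1] bounds the expected supremum of $|\mathbb O^\circ-E\mathbb O^\circ|$ over this set by $C\sqrt{Ts}$. Summing over dyadic shells gives, for large fixed $a$,
$$P\Big\{\inf_{\gamma\in\mathcal U_0,\ |\gamma-\gamma_l|>a/T}\mathbb O^\circ(\gamma)\le1\Big\}\le C/\sqrt a. \tag{C.1}$$
Together with (6.2), this proves the rate $O_p(1/T)$.

**Equality of the minimizers.** Fix $a$. On $\{|\gamma-\gamma_l|\le a/T\}$, only the $O_p(1)$ observations with $|q_l(Z_t)|\le2a/T$ can change sides. So there are $O_p(1)$ classifications. By Assumption 4(ii), the least value of $|X_t^\top\delta(Z_t)|$ among these observations is bounded away from zero in probability.

Two distinct classifications differ at some observation $t$. Given all covariates and the other errors, the difference of their oracle criteria has a density bounded by $B/\{2|X_t^\top\delta(Z_t)|\}$. The smallest gap between distinct classifications is thus bounded away from zero in probability.

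Both criteria depend on $\gamma$ only through its classification. By (6.2) and (C.1), with probability at least $1-C/\sqrt a-o(1)$ they select the same classification. On that event, every $\gamma\in\mathcal U_0$ that produces it is within $a/T$ of $\gamma_l$, and so belongs to $\mathcal U$. Letting $a\to\infty$ completes the proof. ∎

## References

1. Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**.
2. Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* **21**.
3. Diakonikolas, I., Li, J. and Voloshinov, A. (2020). Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.
4. Duda, R. O. and Hart, P. E. (1972). Use of the Hough transformation to detect lines and curves in pictures. *Comm. ACM* **15**.
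5. Hansen, B. E. (2000). Sample splitting and threshold estimation. *Econometrica* **68**.
6. Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B. and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.
7. Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.
8. Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2021). Factor-driven two-regime regression. *Ann. Statist.* **49**.
9. Li, D. and Ling, S. (2012). On the least squares estimation of multiple-regime threshold autoregressive models. *J. Econometrics* **167**.
10. Li, J. et al. (2018). Multi-threshold change plane model: estimation theory and applications in subgroup identification. arXiv:1808.00647.
11. Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54**.
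12. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
13. Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**.
14. Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Stat.* **14**.
15. Yan, H. and Chen, S. X. (2024). Statistical inference for four-regime segmented regression models. arXiv:2410.04384.
16. Yu, P. and Fan, X. (2021). Threshold regression with a threshold boundary. *J. Bus. Econom. Statist.* **39**.
17. Yu, P. and Phillips, P. C. B. (2018). Threshold regression with endogeneity. *J. Econometrics* **203**, 50–68.
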